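\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{The joint eigenvalue distribution of double saddle point matrices\\ with an inexact block triangular preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which numbers can occur \emph{together} as eigenvalues of a double saddle point matrix with block sizes $n\ge m\ge l$ and zero $(2,2)$ and $(3,3)$ blocks, under an inexact block triangular preconditioner. The characteristic polynomial always splits into $l$ cubic, $m-l$ quadratic and $n-m$ linear factors of an explicit form, and every such product occurs. This determines all possible spectra when the leading block is positive semidefinite and the ranks of the coupling blocks are free. For a definite leading block and full ranks, it determines those in which no two eigenvalues satisfy $(\lambda-1)(\lambda'-1)=1$. We give a sharp bound on the number of complex eigenvalues, and necessary and sufficient product inequalities for them in two settings: the spectrum of the preconditioned leading block is prescribed and the ranks are free, or the leading block is exact and the spectrum of the preconditioned first Schur complement is prescribed. Finally, we bound the number of large real eigenvalues and the clustering of all eigenvalues at $1$.
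\end{abstract}

\noindent\textbf{AMS classification:} 65F08, 65F10, 15A29, 15A42.\\
\textbf{Keywords:} Double saddle point problems. Preconditioning. Inverse eigenvalue problems.

\section{Introduction}
We consider the double saddle point matrix $\mathcal A$ and its block triangular preconditioner $\mathcal Q$,
\begin{equation}\label{AQ}
\mathcal A=\begin{pmatrix}A&B^T&0\\B&0&C^T\\0&C&0\end{pmatrix},\qquad
\mathcal Q=\begin{pmatrix}\widehat A&B^T&0\\0&-\widehat S&C^T\\0&0&\widehat X\end{pmatrix},
\end{equation}
where $A\in\R^{n\times n}$ is symmetric positive semidefinite, $B\in\R^{m\times n}$, $C\in\R^{l\times m}$, $n\ge m\ge l\ge1$, and $\widehat A,\widehat S,\widehat X$ are symmetric positive definite (SPD). We call such data a \emph{problem}. A problem is \emph{regular} if $A$ is SPD and $B$, $C$ have full row rank, in which case $\mathcal A$ is nonsingular. Matrices of this type come from constrained least squares, quadratic programming and coupled flow models; see \cite{BBMH,BG} for references.

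The preconditioner $\mathcal Q$ was analyzed by Bakrani Balani, Bergamaschi, Mart\'inez and Hajarian \cite{BBMH} for regular problems, through the eigenvalues
\[
\alpha_1\le\dots\le\alpha_n,\qquad \sigma_1\le\dots\le\sigma_m,\qquad \chi_1\le\dots\le\chi_l
\]
of $\widehat A^{-1}A$, $\widehat S^{-1}B\widehat A^{-1}B^T$ and $\widehat X^{-1}C\widehat S^{-1}C^T$, respectively. They showed that every complex (that is, nonreal) eigenvalue of $\mathcal A\mathcal Q^{-1}$ satisfies $|\lambda-1|<1$. Assuming $\alpha_1\le1\le\alpha_n$, they also placed the real ones in a positive interval with right endpoint $\alpha_n+\sigma_m+\chi_l$, using the cubic
\begin{equation}\label{cubic}
c(\lambda;a,s,x)=\lambda^3-(a+s+x)\lambda^2+(s+x+ax)\lambda-ax .
\end{equation}

Bergamaschi, Ferronato and Mart\'inez \cite{BFM} extended this analysis to nonzero $(2,2)$ and $(3,3)$ blocks. Their radius for the complex eigenvalues depends on the eigenvector, and its eigenvector-free form equals $1$ when the $(2,2)$ block vanishes. More recently, Liang and Huang \cite{LH} obtained an interval and a rectangle enclosing the spectrum for another triangular preconditioner. SPD preconditioners are treated in \cite{BG,BMPP}, and triangular preconditioners for two-by-two block systems in \cite{Sim,Notay}.

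Each of these bounds gives a region containing every eigenvalue. A region, however tight, does not say how many eigenvalues are complex, how many can approach its boundary, or which of its points can be eigenvalues simultaneously. We address these questions as follows.
\begin{enumerate}
\item The cubic \eqref{cubic} describes the whole spectrum, with multiplicities. The characteristic polynomials of the matrices $\mathcal A\mathcal Q^{-1}$ are exactly the products of $l$ such cubics, $m-l$ quadratics $\lambda^2-(a+s)\lambda+s$ and $n-m$ factors $\lambda-a$, with nonnegative parameters. Among lists with $(\lambda_i-1)(\lambda_j-1)\ne1$ for $i\ne j$, the spectra of regular problems are exactly those given by positive parameters (Theorem \ref{ThFactor}).
\item We find the largest possible number of complex eigenvalues, and replace the unit circle by product inequalities (Theorem \ref{ThComplex}). Two-sided inequalities of this kind are necessary and sufficient when the $\alpha_j$ are prescribed and the ranks of $B,C$ are free, and also for regular problems with $\widehat A=A$ and prescribed $\sigma_j$ (Theorem \ref{ThConverse}).
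\item For regular problems we bound the number of real eigenvalues above thresholds not smaller than $2$, and the distances of all eigenvalues from $1$, using the three complete block spectra (Theorems \ref{ThReal} and \ref{ThCluster}).
\end{enumerate}

Several ideas are borrowed. The reordering in section \ref{S2} is the one used for consistently ordered matrices \cite{Young}. Lemma \ref{LePair} is a finite-dimensional variant of the way Kre\u{\i}n and Langer \cite{KL} relate the complex eigenvalues of a selfadjoint quadratic pencil to the singular values of an operator root. Attaching signs to real eigenvalues is classical \cite{GLR}, and bounds of the type $2m$ on the number of complex eigenvalues are known for two-by-two saddle point matrices \cite{BS}. Determinantal representations were applied to Horn's problem in \cite{Speyer}, and the scaling in section \ref{S5} comes from the perturbation theory of Jordan blocks \cite{MBO}.

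The paper is organized as follows. Section \ref{S2} gives two equivalent forms of the eigenproblem. Section \ref{S3} treats the complex eigenvalues, and section \ref{S4} the whole spectrum. Further quantitative bounds are in section \ref{S5}, and conclusions in section \ref{S6}.

\section{Equivalent forms of the preconditioned eigenproblem}\label{S2}
Eigenvalues are counted with algebraic multiplicity. Throughout we write
\[
t=\lambda-1,\qquad t_j=\lambda_j-1,\qquad \pi(\lambda)=\det(\lambda I-\mathcal A\mathcal Q^{-1}).
\]
As in \cite{BBMH}, put $\tilde A=\widehat A^{-1/2}A\widehat A^{-1/2}$, $R=\widehat S^{-1/2}B\widehat A^{-1/2}$ and $K=\widehat X^{-1/2}C\widehat S^{-1/2}$. The eigenvalues of $\tilde A$, $RR^T$, $KK^T$ are the $\alpha_j$, $\sigma_j$, $\chi_j$. Scaling \eqref{AQ} on both sides by $\diag(\widehat A,\widehat S,\widehat X)^{-1/2}$ gives
\begin{equation}\label{three}
\pi(\lambda)=\det\begin{pmatrix}\lambda I-\tilde A&tR^T&0\\R&\lambda I&-tK^T\\0&-K&\lambda I\end{pmatrix}.
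\end{equation}
For real symmetric $D\in\R^{d\times d}$, $F\in\R^{q\times q}$ and for $G\in\R^{q\times d}$, define
\[
\mathcal L(t)=\begin{pmatrix}\lambda I-D&tG^T\\G&\lambda I-F\end{pmatrix}.
\]
For $t\ne0$, multiply the third block row in \eqref{three} by $-t$, divide the third block column by $-t$, and exchange the last two block rows and columns. We obtain the polynomial identity $\pi(\lambda)=\det\mathcal L(t)$, with
\begin{equation}\label{dataA}
D=\diag(\tilde A,0),\qquad G=(R\ \ K^T),\qquad F=0,\qquad d=n+l,\quad q=m.
\end{equation}
If $\widehat A=A$, eliminating the first block in \eqref{three} also gives $\pi(\lambda)=t^n\det\mathcal L(t)$, now with
\begin{equation}\label{dataS}
D=RR^T,\qquad G=K,\qquad F=0,\qquad d=m,\quad q=l.
\end{equation}
Whenever $F=0$, a Schur complement gives $\det P(t)=\lambda^{d-q}\det\mathcal L(t)$, where
\begin{equation}\label{P}
P(t)=\lambda^2I-\lambda D-tM=t^2I+t(2I-D-M)+(I-D),\qquad M=G^TG.
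\end{equation}
For real $t$, we denote by $\nu(t)$ the number of negative eigenvalues of $P(t)$.

Finally, take $\widehat A,\widehat S,\widehat X$ to be identities and
\[
A=\diag(a_1,\dots,a_n),\quad B=\big(\diag(\sqrt{s_1},\dots,\sqrt{s_m})\ \ 0\big),\quad C=\big(\diag(\sqrt{x_1},\dots,\sqrt{x_l})\ \ 0\big),
\]
with nonnegative parameters. For this \emph{diagonal problem}, \eqref{three} decouples into
\begin{equation}\label{factor}
\pi(\lambda)=\prod_{i=1}^{l}c(\lambda;a_i,s_i,x_i)\prod_{i=l+1}^{m}\big(\lambda^2-(a_i+s_i)\lambda+s_i\big)\prod_{i=m+1}^{n}(\lambda-a_i).
\end{equation}
Its three block spectra are $(a_i)$, $(s_i)$, $(x_i)$, and it is regular if all parameters are positive. We will also use
\begin{equation}\label{shift}
c(1+t;1+e_1,1+e_2,1+e_3)=t^3-(e_1+e_2+e_3)t^2-(e_1+e_2-e_1e_3)t-e_1 .
\end{equation}

\section{Joint analysis of the complex eigenvalues}\label{S3}
We begin with a lemma on invariant subspaces.

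\begin{Lemma}\label{LePair}
Let $t_1,\dots,t_p$ be roots of $\det\mathcal L$ with positive imaginary part, each repeated at most as often as its multiplicity. There exist $U\in\mathbb C^{d\times p}$ of full column rank, $V\in\mathbb C^{q\times p}$, and $T\in\mathbb C^{p\times p}$ with eigenvalues $t_1,\dots,t_p$, such that
\begin{gather}
(I-D)U+(U+G^TV)T=0,\label{row1}\\
V^*V=I,\qquad U^*U=V^*(I-F)V,\qquad U^*(I-D)U=T^*T.\label{gram}
\end{gather}
\end{Lemma}
\begin{proof}
We have $\mathcal L(t)=\mathcal L(0)+tJ$ with $J=\left(\begin{smallmatrix}I&G^T\\0&I\end{smallmatrix}\right)$. An ordered Schur form of $-J^{-1}\mathcal L(0)$ provides a matrix $(U;V)$ of full column rank and a matrix $T$ with the required eigenvalues, satisfying \eqref{row1} and $GU=-(I-F)V-VT$. Multiplying \eqref{row1} by $U^*$ and substituting for $GU$ gives $\Psi+\Phi T=0$, where
\[
\Phi=U^*U-V^*(I-F)V,\qquad \Psi=U^*(I-D)U-T^*V^*VT.
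\]
Both matrices are Hermitian, so $\Phi T=T^*\Phi$. Since $T$ and $T^*$ have no common eigenvalue, $\Phi=0$, and then $\Psi=0$.

If $Vw=0$, then $\Phi=0$ gives $Uw=0$, so $w=0$. If $Uw=0$, then $\Psi=0$ gives $VTw=0$, so again $w=0$. To obtain $V^*V=I$, replace $(U,V,T)$ by $(UZ,VZ,Z^{-1}TZ)$ with $Z=(V^*V)^{-1/2}$.
\end{proof}

Let $r=\operatorname{rank}(A-\widehat A)$. Let $q_A$ and $q_S$ be the numbers of $\alpha_j$ and of $\sigma_j$ smaller than $1$, and set $\alpha_j=\sigma_j=0$ for $j\le0$.

\begin{Theorem}\label{ThComplex}
For any problem, let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\mathcal A\mathcal Q^{-1}$ with positive imaginary part, ordered by decreasing distance from $1$. Then
\begin{gather}
k\le\min\{m,\ l+q_A,\ r+q_S\},\label{count}\\
\prod_{j=1}^p|\lambda_j-1|^2\le\prod_{j=1}^p\big(1-\max\{\alpha_{j-l},\sigma_{j-r}\}\big),\qquad p=1,\dots,k.\label{prod}
\end{gather}
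For all $0\le q_A\le r\le n$ and $0\le q_S\le m$, equality holds in \eqref{count} for some regular problem.
\end{Theorem}
\begin{proof}
Apply Lemma \ref{LePair} to $t_1,\dots,t_p$ with the data \eqref{dataA}. Then $U$ and $V$ have orthonormal columns, so $p\le m$. Let $\tau_1\ge\dots\ge\tau_p>0$ be the eigenvalues of $T^*T=U^*(I-D)U$. Cauchy interlacing gives $\tau_j\le1-\alpha_{j-l}$.

Let $U_1$ consist of the first $n$ rows of $U$, and let $\Pi$ be the orthogonal projector onto $\ker(\tilde A-I)$. The first $n$ rows of \eqref{row1}, multiplied by $\Pi$, give $\Pi U_1=-\Pi R^TV$. Since $\tilde A\succeq\Pi$,
\[
T^*T=I-U_1^*\tilde AU_1\preceq V^*(I-R\Pi R^T)V.
\]
The matrix $R\Pi R^T$ is positive semidefinite and differs from $RR^T$ by a matrix of rank at most $r$. Its $j$th smallest eigenvalue is therefore at least $\sigma_{j-r}$, so $\tau_j\le1-\sigma_{j-r}$. Now \eqref{prod} follows from $\prod|t_j|^2=\prod\tau_j$, and \eqref{count} from $\tau_k>0$ in the case $p=k$.

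For sharpness, take a diagonal problem with all $x_i=1$. Let $q_A$ of the $a_i$ equal $1/2$, let $r-q_A$ equal $2$, and let the others equal $1$. Let $q_S$ of the $s_i$ equal $1-\varepsilon$ and the others $1$. For small $\varepsilon>0$, the following factors of \eqref{factor} have a complex pair of roots:
\begin{itemize}
\item a quadratic with $a=1/2$, since its discriminant is negative at $s=1$;
\item a cubic with $a\ne1$, since at $s=1$ the substitution $w=1/t$ in \eqref{shift} gives $w+w^2+w^3=1/(a-1)$, whose left side has positive derivative;
\item a cubic with $a=1$ and $s=1-\varepsilon$, which equals $t(t^2+\varepsilon t+\varepsilon)$.
\end{itemize}
Place $a=1/2$ in $g=\min\{q_A,m-l\}$ quadratics. Place the remaining values $a\ne1$ in cubics as long as possible, and then the values $s=1-\varepsilon$ in cubics with $a=1$ as long as possible. Put any leftover values in the free positions. This gives at least $g+\min\{l,r-g+q_S\}$ pairs, which is the right side of \eqref{count}.
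\end{proof}

\begin{Remark}
The case $p=1$ of \eqref{prod} contains $|\lambda-1|\le1$. For regular problems $U_1\ne0$, since otherwise \eqref{row1} gives $R^TV=0$. Hence the proof also recovers the strict inequality of \cite{BBMH}.
\end{Remark}

\begin{Remark}
Suppose that the $(2,2)$ and $(3,3)$ blocks of $\mathcal A$ are $-A_2$ and $A_3$, with $A_2,A_3$ symmetric positive semidefinite, as in \cite{BFM}. The reduction \eqref{dataA} then holds with $D=\diag(\tilde A,\widehat X^{-1/2}A_3\widehat X^{-1/2})$ and $F=\widehat S^{-1/2}A_2\widehat S^{-1/2}$. Let $\mu_j$ and $f_j$ be the eigenvalues of $D$ and $F$ in increasing order, and put $U_0=U(U^*U)^{-1/2}$. By \eqref{gram}, the matrices $U_0^*(I-D)U_0$ and $V^*(I-F)V$ are positive definite, and the product of their determinants is $|\det T|^2$. Hence $\mu_k<1$, $f_k<1$, and
\[
\prod_{j=1}^p|\lambda_j-1|^2\le\prod_{j=1}^p(1-\mu_j)(1-f_j),\qquad p=1,\dots,k.
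\]
The eigenvector-free bound in \cite[Remark 1]{BFM} is $|\lambda_1-1|^2\le1-f_1$.
\end{Remark}

We turn to the converse. Write $y_+=\max\{y,0\}$, and let $0\le\mu_1\le\dots\le\mu_d$. We say that $t_1,\dots,t_k$, with $k\le d$ and $|t_1|\ge\dots\ge|t_k|$, are \emph{compatible} with $\mu$ if, for $p=1,\dots,k$,
\begin{equation}\label{W}
\prod_{j=1}^p|t_j|^2\le\prod_{j=1}^p(1-\mu_j)_+,\qquad
\prod_{j=1}^p|t_{k+1-j}|^2\ge\prod_{j=1}^p(1-\mu_{d+1-j})_+ .
\end{equation}
Three published results are needed.
\begin{itemize}
\item \emph{Fan and Pall} \cite{FP}. Let a Hermitian matrix $H$ have eigenvalues $\kappa_1\ge\dots\ge\kappa_d$. If $\tau_1\ge\dots\ge\tau_k$ and $\kappa_j\ge\tau_j\ge\kappa_{d-k+j}$, then $U^*HU=\diag(\tau_j)$ for some $U$ with $U^*U=I$.
\item \emph{Horn} \cite{Horn}. Let $|t_j|$ and $\tau_j>0$, $j=1,\dots,k$, be nonincreasing. If $\prod_{j\le p}|t_j|^2\le\prod_{j\le p}\tau_j$ for all $p$, with equality for $p=k$, then some complex matrix has eigenvalues $t_j$ and singular values $\sqrt{\tau_j}$.
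\item \emph{Helton and Vinnikov} \cite{HV}, in the form given in \cite{LPR}. Let $f(y_0,y_1,y_2)$ be a real form of degree $d$ with $f(1,0,0)=1$, having only real roots in $y_0$ for all real $y_1,y_2$. Then $f=\det(y_0I+y_1D'+y_2M')$ for some real symmetric $D',M'$ of order $d$.
\end{itemize}

\begin{Lemma}\label{LeReal}
Let $D$ be real symmetric with eigenvalues $0\le\mu_1\le\dots\le\mu_d$, and let $1\le k\le q\le d$. Suppose that $t_1,\dots,t_k$ have positive imaginary part and are compatible with $\mu$. Then there is $G\in\R^{q\times d}$ such that the roots of $\det P$ with positive imaginary part are exactly $t_1,\dots,t_k$. If $D$ is SPD, $G$ can be chosen of full row rank.
\end{Lemma}
\begin{proof}
\textbf{Step 1: singular values.} Put $\kappa_j=1-\mu_j$. By \eqref{W}, $\kappa_k>0$. Start from $\tau_j=(\kappa_{d-k+j})_+$, and raise $\tau_1$ continuously to $\kappa_1$, then $\tau_2$ to $\kappa_2$, and so on. By \eqref{W} with $p=k$, we can stop when $\prod\tau_j=\prod|t_j|^2$, say while raising $\tau_i$. The $\tau_j$ are then positive and nonincreasing.

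We have $\prod_{j\le p}|t_j|^2\le\prod_{j\le p}\tau_j$ for every $p$. For $p<i$ this is the first inequality in \eqref{W}. For $p\ge i$ it follows from the second one, applied to the last $k-p$ factors. The first two results above, together with a unitary similarity, give $U$ and $T$ such that $T$ has eigenvalues $t_j$ and
\[
U^*U=I,\qquad U^*(I-D)U=\diag(\tau_j)=T^*T.
\]

\textbf{Step 2: a Hermitian solution.} Define $G_0^*=-(I-D)UT^{-1}-U$. Then $G_0U=-(I+T)$, which is invertible. Choose $W\in\mathbb C^{(q-k)\times d}$ of full row rank with $WU=0$, and put
\[
M=G_0^*G_0+\varepsilon W^*W,\qquad H=2I-D-M.
\]
The rank of $M$ is $k$ for $\varepsilon=0$ and $q$ for $\varepsilon>0$. From $MUT=((I-D)U+UT)(I+T)$ we get $UT^2+HUT+(I-D)U=0$. With this $M$ in \eqref{P}, it follows that
\[
P(t)U=(tU+UT+HU)(tI-T).
\]
Completing $U$ to a unitary matrix shows that $\det(tI-T)$ divides $\det P(t)$. The latter has real coefficients, so the conjugates $\bar t_j$ are roots as well.

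\textbf{Step 3: the other roots are real.} Suppose that $P(t_0)$ is negative definite on a subspace of dimension $d-k$ for some real $t_0$. Since $P(t)$ is positive definite for large $|t|$, each of its $d-k$ smallest eigenvalues vanishes on both sides of $t_0$. The multiplicity of a root of $\det P$ is at least the nullity of $P$ there, so $\det P$ has at least $2(d-k)$ real roots. The same holds in the semidefinite case, by considering $P-\eta I$ and letting $\eta\downarrow0$.

For general $D$, take $\varepsilon=0$ and $t_0=-1$, so that $P(t_0)$ vanishes on $\ker G_0$. If $D$ is SPD, take $0<1+t_0<\mu_1$. Then $P(t_0)$ is negative definite on $\ker G_0$ for $\varepsilon=0$, hence also for small $\varepsilon>0$, and we fix such an $\varepsilon$.

\textbf{Step 4: a real solution.} Apply the Helton--Vinnikov theorem to $f=\det(y_0I+y_1D+y_2M)$. Setting $y_2=0$ or $y_1=0$ shows that $D'$ and $M'$ have the eigenvalues of $D$ and $M$. After an orthogonal similarity, $D'=D$. Since $\det P(t)=f(\lambda^2,-\lambda,-t)$, replacing $M$ by $M'$ does not change $\det P$. Finally, write $M'=G^TG$ with $G\in\R^{q\times d}$.
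\end{proof}

\begin{Theorem}\label{ThConverse}
Let $\lambda_1,\dots,\lambda_k$, $k\ge1$, have positive imaginary part and be ordered by decreasing distance from $1$.
\begin{enumerate}
\item[(a)] Prescribe $0<\alpha_1\le\dots\le\alpha_n$. The $\lambda_j$ and their conjugates are exactly the complex eigenvalues of some problem, with no rank condition on $B$ and $C$, if and only if $k\le m$ and the $t_j$ are compatible with $\mu=(0,\dots,0,\alpha_1,\dots,\alpha_n)$, which has $l$ zeros.
\item[(b)] Prescribe $0<\sigma_1\le\dots\le\sigma_m$. The $\lambda_j$ and their conjugates are exactly the complex eigenvalues of some regular problem with $\widehat A=A$ if and only if $k\le l$ and the $t_j$ are compatible with $\mu=(\sigma_1,\dots,\sigma_m)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Use \eqref{dataA} for (a) and \eqref{dataS} for (b). Apply Lemma \ref{LePair} to the first $p$, and then to the last $p$, of the $t_j$. It gives $p\le q$, and expresses $\prod|t_j|^2$ as the determinant of a positive definite compression of $I-D$ of order $p$. Cauchy interlacing yields \eqref{W}.

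Conversely, take $G$ from Lemma \ref{LeReal} and let $\widehat A,\widehat S,\widehat X$ be identities. For (a), set $A=\diag(\alpha_j)$ and $(B\ \ C^T)=G$. For (b), set $A=I$, $B=(\diag(\sqrt{\sigma_j})\ \ 0)$ and $C=G$.
\end{proof}

\begin{Remark}
Matrices of full row rank are dense. Thus every list allowed in (a) is a limit of lists of eigenvalues of regular problems with the same $\alpha_j$.
\end{Remark}

\noindent\textbf{Check of the bounds in Theorems \ref{ThComplex} and \ref{ThConverse}.}
The next example shows why products are needed.
\begin{Example}
Let $\widehat A=A$, $l=m$ and $0<\sigma_1<\sigma_2=\dots=\sigma_m=1-\rho_0^2$, with $\rho_0>0$. Any $m$ numbers in the upper half-plane with
\[
|\lambda_j-1|^2=\rho_0^2\left(\frac{1-\sigma_1}{\rho_0^2}\right)^{1/m}
\]
satisfy \eqref{W}, and so occur for a regular problem. A single outlier $\sigma_1$ can therefore push all $2m$ complex eigenvalues outside the circle $|\lambda-1|=\rho_0$. In particular, the termwise bound $|\lambda_j-1|^2\le1-\sigma_j$ is false.
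\end{Example}

\section{Characterization of the whole spectrum}\label{S4}
We first recover the parameters of a factor from its roots.

\begin{Lemma}\label{LeScalar}
A real monic quadratic with roots $\lambda_1,\lambda_2$ equals $\lambda^2-(a+s)\lambda+s$ if and only if $a=1-t_1t_2$ and $s=\lambda_1\lambda_2$. A real monic cubic with roots $\lambda_1,\lambda_2,\lambda_3$ equals $c(\lambda;a,s,x)$, where $a\ne0$, if and only if
\begin{equation}\label{param}
a=1+t_1t_2t_3,\qquad ax=\lambda_1\lambda_2\lambda_3,\qquad as=(1-t_1t_2)(1-t_1t_3)(1-t_2t_3).
\end{equation}
\end{Lemma}
\begin{proof}
For the quadratic, compare the values at $1$ and $0$. For the cubic, comparing the values at $1$ and $0$ gives the first two equations. It remains to match the sum of the roots, $a+s+x=\lambda_1+\lambda_2+\lambda_3$. Let $E_1,E_2,E_3$ be the elementary symmetric functions of the $t_j$. After multiplication by $a$, this condition reads
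\[
as=(1+E_3)(2+E_1-E_3)-(1+E_1+E_2+E_3)=1-E_2+E_1E_3-E_3^2 ,
\]
which is the third equation.
\end{proof}

A list of $n+m+l$ numbers $\lambda_j$ is called \emph{nonresonant} if $t_it_j\ne1$ for $i\ne j$. It is \emph{generic} if, in addition, its members are distinct and $t_j\ne\pm1$. To a real member with $t>-1$ we assign the \emph{position}
\[
\varphi(t)=t\quad\text{if }t<1,\qquad \varphi(t)=1/t\quad\text{if }t>1.
\]
In a generic list the positions are distinct points of $(-1,1)$. A generic list is \emph{admissible} if the following conditions hold.
\begin{enumerate}
\item[(A1)] It is closed under conjugation, its complex members satisfy $|t|<1$, and its real members satisfy $t>-1$.
\item[(A2)] The real members can be given signs $\pm1$, with sign $-1$ whenever $t>1$, as follows. Starting from $n+l-m$ and adding the signs in order of increasing position, the running total stays in $[0,n]$ and ends at $0$.
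\end{enumerate}

\begin{Lemma}\label{LeWalk}
If the spectrum of a regular problem is generic, then it is admissible.
\end{Lemma}
\begin{proof}
Use the data \eqref{dataA}. For $\lambda<0$ the matrix $P(t)$ is positive definite. Together with Theorem \ref{ThComplex} and genericity, this gives (A1).

The roots of $\det P$ in $(-1,\infty)$ are simple, so $\nu$ jumps by $\pm1$ at each of them, and $\nu(t)=0$ for large $t$. For $t>1$,
\begin{equation}\label{mono}
\frac{d}{dt}\frac{P(t)}{t}=I-\frac{I-D}{t^2}\succ0 .
\end{equation}
Hence all jumps in $(1,\infty)$ equal $-1$.

Next, $P(-1)=M$ has $m$ positive eigenvalues and kernel $\ker G$, of dimension $n+l-m$. On this kernel $D$ is positive definite, since $\tilde A$ is SPD and $K^T$ is injective. The quadratic form of $P(t)$ on $\ker G$ is that of $\lambda^2I-\lambda D$. It follows that $\nu(t)=n+l-m$ for $t$ slightly larger than $-1$.

Define
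\[
h(u)=\nu(u)\quad(-1<u\le0),\qquad h(u)=\nu(u)-\nu(1/u)\quad(0<u\le1).
\]
For $-1<u\le0$, the matrix $P(u)$ is an SPD matrix minus $(1+u)D$, and $D$ has rank $n$. Thus $0\le h(u)\le n$. For $0<u<1$, formula \eqref{P} gives the reflection identity
\[
\frac{P(u)}{u}=uP(1/u)-\Big(\frac1u-u\Big)D .
\]
Subtracting a positive semidefinite matrix of rank $n$ raises the number of negative eigenvalues by an amount between $0$ and $n$. So again $0\le h(u)\le n$.

The function $h$ starts at $n+l-m$ and vanishes near $u=1$. It jumps by $\pm1$ exactly at the positions of the real eigenvalues. At the position of an eigenvalue with $t>1$, the term $\nu(1/u)$ increases as $u$ increases, so the jump is $-1$. These jumps are the signs required in (A2).
\end{proof}

\begin{Lemma}\label{LeMatch}
An admissible generic list is the list of roots of a product \eqref{factor} with positive parameters.
\end{Lemma}
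\begin{proof}
Let there be $k$ complex pairs. By (A2), there are $m-k$ plus signs and $n+l-k$ minus signs. Denote their positions by $u_1<\dots<u_{m-k}$ and $v_1<\dots<v_{n+l-k}$. Since the running total is at least $0$ and at most $n$, respectively,
\[
u_j<v_{j+n+l-m}\quad\text{for all }j,\qquad v_{j-m+l}<u_j\quad\text{for }j>m-l .
\]
Group the member at $u_j$ with the one at $v_{j+n+l-m}$ and, if $j>m-l$, also with the one at $v_{j-m+l}$. The groups are disjoint, because $j-m+l\le l\le n+l-m$. They comprise $(l-k)_+$ triples and $\min\{m-k,m-l\}$ pairs, and leave $n-m+\min\{k,l\}$ real members unused. Join $\min\{k,l\}$ of these to distinct complex pairs. Including the remaining complex pairs, we now have $l$ triples, $m-l$ pairs and $n-m$ single members.

By (A1), the product of the $\lambda_j$ in each group is positive. We check the other signs in Lemma \ref{LeScalar}. For a complex pair, $1-|t|^2>0$. For a complex pair joined to a real $t'>-1$, we have $1+|t|^2t'>0$ and $(1-|t|^2)|1-tt'|^2>0$.

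For real members with $\varphi(t)<\varphi(t')$, the definition of position gives
\begin{equation}\label{order}
tt'<1\quad\text{if }t<1,\qquad tt'>1\quad\text{if }t>1.
\end{equation}
In a real pair the first member has a plus sign, hence $t<1$, and so $1-tt'>0$. In a real triple $t_1,t_2,t_3$, ordered by position, the middle member has a plus sign. By \eqref{order}, $1-t_2t_3>0$, while $1-t_1t_2$ and $1-t_1t_3$ have the same sign. The last product in \eqref{param} is therefore positive.

It remains to show that $t_1t_2t_3>-1$. If $t_1>0$, all three numbers are positive. If $t_1\le0<t_2$, then $0<t_2t_3<1$ and $t_1>-1$. If $t_2\le0$, then $0\le t_1t_2<1$ and $t_3>-1$. In each case the inequality holds.
\end{proof}

We can now describe the possible spectra.

\begin{Theorem}\label{ThFactor}
Let $n\ge m\ge l\ge1$.
\begin{enumerate}
\item[(a)] A polynomial is the characteristic polynomial of $\mathcal A\mathcal Q^{-1}$ for some problem if and only if it has the form \eqref{factor} with nonnegative parameters.
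\item[(b)] A nonresonant list is the spectrum of a regular problem if and only if it is the list of roots of a product \eqref{factor} with positive parameters.
\item[(c)] A generic list is the spectrum of a regular problem if and only if it is admissible.
\end{enumerate}
\end{Theorem}
\begin{proof}
Diagonal problems give sufficiency in (a) and (b). Together with Lemmas \ref{LeWalk} and \ref{LeMatch}, they also give (c).

For necessity in (a), consider the discriminant of $\pi$ multiplied by $\prod_{i,j}(1-t_it_j)$. This is a polynomial in the entries of $\tilde A$, $R$, $K$, and it is nonzero exactly when the spectrum is generic. It does not vanish identically, since by Lemma \ref{LeScalar} any $n+m+l$ distinct numbers in $(0,1)$ form the spectrum of a diagonal problem. The regular triples $(\tilde A,R,K)$ form an open set whose closure contains all problems. Hence every problem is a limit of regular problems with generic spectrum.

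By Lemmas \ref{LeWalk} and \ref{LeMatch}, each approximating problem has a factorization \eqref{factor} with positive parameters. The sum of all its parameters is the sum of its eigenvalues, which stays bounded. A subsequence of the parameters therefore converges, and its limit gives (a).

For necessity in (b), take the factorization from (a). No root is zero, because $\mathcal A$ is nonsingular. Thus $a>0$ in each linear factor, $s>0$ in each quadratic, and $a,x>0$ in each cubic. The remaining parameters are nonzero by Lemma \ref{LeScalar} and nonresonance.
\end{proof}

\begin{Remark}
Part (a) says that every preconditioned matrix has the eigenvalues of a diagonal problem of the same size, although $\tilde A$, $R$, $K$ cannot in general be diagonalized together. We do not claim that the parameters lie in the intervals $[\alpha_1,\alpha_n]$, $[\sigma_1,\sigma_m]$, $[\chi_1,\chi_l]$. Condition (A2) can be tested in one pass through the sorted positions, by keeping track of the attainable totals.
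\end{Remark}

\noindent\textbf{Check of the conditions in Theorem \ref{ThFactor}.}
The following restriction cannot be expressed by any inclusion region.
\begin{Example}
Let $n=m=l$, and consider the nonresonant list in which $1/2$, $9/5$ and $4$ each appear $n$ times. By \eqref{param}, a triple containing $4$ at least twice has $as<0$, so each of the $n$ triples must contain $4$ exactly once. The triple $\{1/2,9/5,4\}$ also has $as<0$, whereas $\{1/2,1/2,4\}$ and $\{9/5,9/5,4\}$ have positive parameters. This list is therefore a possible spectrum if and only if $n$ is even.
\end{Example}

\section{Further bounds from the three block spectra}\label{S5}
In this section the problem is regular. We first allow the upper bound on the real eigenvalues to ignore outliers in the blocks.

\begin{Theorem}\label{ThReal}
Let $0\le i<n$, $0\le j<m$ and $0\le g<l$, and let $\rho$ be the largest real root of $c(\lambda;\alpha_{n-i},\sigma_{m-j},\chi_{l-g})$. Then $\mathcal A\mathcal Q^{-1}$ has at most $i+j+g$ real eigenvalues larger than $\max\{2,\rho\}$.
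\end{Theorem}
\begin{proof}
Write $(a,s,x)=(\alpha_{n-i},\sigma_{m-j},\chi_{l-g})$, and fix $\lambda>\max\{2,\rho\}$. By \eqref{mono}, the analytic eigenvalue branches of $P(t)/t$ have positive derivative on $(1,\infty)$. Hence the number of real eigenvalues of $\mathcal A\mathcal Q^{-1}$ larger than $\lambda$ equals $\nu(t)$.

Consider $w=(w_1;w_3)$ with $w_1$ orthogonal to eigenvectors for the $i$ largest eigenvalues of $\tilde A$ and the $j$ largest of $R^TR$, and with $w_3$ orthogonal to eigenvectors for the $g$ largest eigenvalues of $KK^T$. These vectors form a subspace of codimension at most $i+j+g$, on which
\[
w^TP(t)w\ge\lambda(\lambda-a)\|w_1\|^2+\lambda^2\|w_3\|^2-t\big(\sqrt s\,\|w_1\|+\sqrt x\,\|w_3\|\big)^2 .
\]
The right side is a quadratic form in $(\|w_1\|,\|w_3\|)$ with determinant $\lambda\,c(\lambda;a,s,x)$. It is positive definite for large $\lambda$ and nonsingular for $\lambda>\max\{2,\rho\}$, so it is positive definite throughout this range. Therefore $\nu(t)\le i+j+g$.
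\end{proof}

To measure clustering, give the \emph{deviations} $|1-\alpha_j|$, $|1-\sigma_j|$ and $|1-\chi_j|$ the weights $3$, $2$ and $1$, respectively. A deviation $e$ of weight $w$ contributes $w$ numbers: $w$ copies of $e^{1/w}$ if $e\le1$, and $e,1,\dots,1$ if $e>1$. Let $\theta_1\ge\theta_2\ge\cdots$ be all these numbers, and put $\beta=\max\{1,\sigma_m,\chi_l\}^{1/2}$.

\begin{Theorem}\label{ThCluster}
Order all the eigenvalues of $\mathcal A\mathcal Q^{-1}$, real or complex, by decreasing distance from $1$. Then
\begin{equation}\label{cluster}
\prod_{j=1}^p|\lambda_j-1|\le(1+\beta)^{2p}\,\theta_1\cdots\theta_p,\qquad p=1,\dots,n+m+l.
\end{equation}
If all deviations are at most $1$, then $(1+\beta)^2<6$. In that case, for each $p\le l$, there is a regular problem which keeps some of the given deviations, has all others zero, and satisfies $\prod_{j\le p}|\lambda_j-1|\ge\theta_1\cdots\theta_p$.
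\end{Theorem}
\begin{proof}
Work with the scaled matrices $\mathcal A$ and $\mathcal Q$ of section \ref{S2}. Block multiplication gives $\mathcal A=(I+\mathcal N)\mathcal Q+\diag(\Delta_1,\Delta_2,\Delta_3)$, where
\[
\Delta_1=\tilde A-I,\qquad \Delta_2=I-RR^T,\qquad \Delta_3=KK^T-I,\qquad
\mathcal N=\begin{pmatrix}0&0&0\\R&0&0\\0&-K&0\end{pmatrix}.
\]
For $0<\delta\le1$, a similarity by $\diag(I,\delta I,\delta^2I)$ transforms $\mathcal A\mathcal Q^{-1}-I$ into
\[
\mathcal T=\delta\mathcal N+\diag(\delta^{-2}\Delta_1,\delta^{-1}\Delta_2,\Delta_3)
\begin{pmatrix}\delta^2I&\delta R^T&-R^TK^T\\0&-\delta I&K^T\\0&0&I\end{pmatrix}.
\]
We have $\|\mathcal N\|\le\beta$, and the last factor has norm at most $1+\beta+\beta^2$. Let $\eta_1\ge\eta_2\ge\cdots$ be the numbers $e/\delta^{w-1}$, one for each deviation. The $j$th singular value of $\mathcal T$ is then at most $(1+\beta)^2\max\{\delta,\eta_j\}$.

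By Weyl's inequality \cite{Weyl}, the product of the $p$ largest eigenvalue moduli is at most the product of the $p$ largest singular values. Thus
\[
\prod_{j\le p}|t_j|\le(1+\beta)^{2p}\prod_{j\le p}\max\{\delta,\eta_j\}.
\]
If $\theta_p>1$, take $\delta=1$, so that $\eta_j=\theta_j$ for $j\le p$. Otherwise use
\[
\prod_{j\le p}\max\{\delta,\eta_j\}\le\delta^p\prod_e\max\{1,e/\delta^w\}=\delta^p\prod_j\max\{1,\theta_j/\delta\},
\]
and take $\delta=\theta_p$, or let $\delta\downarrow0$ if $\theta_p=0$. This proves \eqref{cluster}.

If all deviations are at most $1$, then $\beta\le\sqrt2$. At most $p\le l$ deviations contribute to $\theta_1,\dots,\theta_p$. Give each of them its own cubic in a diagonal problem, with the corresponding parameter equal to $1+e$, and set all other parameters to $1$. By \eqref{shift}, this cubic is
\[
t^3-e(t^2+t+1),\qquad t(t^2-et-e)\qquad\text{or}\qquad t^2(t-e),
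\]
according as $w=3$, $2$ or $1$. It has $w$ roots whose moduli have product $e$, so the largest $i\le w$ of these moduli have product at least $e^{i/w}$. Multiplying over the cubics gives the last assertion.
\end{proof}

\begin{Remark}
Suppose that the $j$th largest deviations in the three blocks are $O(j^{-\kappa_A})$, $O(j^{-\kappa_S})$ and $O(j^{-\kappa_X})$, with positive exponents and uniformly in the dimensions. Taking $p$th roots in \eqref{cluster} gives, again uniformly,
\[
|\lambda_p-1|=O(p^{-\kappa}),\qquad \kappa=\min\{\kappa_A/3,\ \kappa_S/2,\ \kappa_X\}.
\]
\end{Remark}

\section{Conclusions}\label{S6}
We have passed from the location of a single eigenvalue of $\mathcal A\mathcal Q^{-1}$ to the joint distribution of all of them. The possible spectra are those of diagonal problems. In the two settings of Theorem \ref{ThConverse}, the possible complex eigenvalues are described exactly by product inequalities. The three block spectra also control the number of complex eigenvalues, the number of large real ones, and the clustering at $1$.

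Some questions are left open. Under the regularity assumptions we have not decided which resonant lists occur, and Theorem \ref{ThConverse}(a) gives attainment only in the limit. When all three block spectra are prescribed at once, our conditions are necessary, but a complete characterization remains to be found.

\end{document}
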